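# A Partial Whitening Method for Robust Subspace Approximation with the Optimal Dimension Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust subspace approximation replaces the squared distances in principal component analysis by a more slowly growing loss, such as the $\ell_p$, Huber or Cauchy loss. Finding the best $k$-dimensional subspace is then NP-hard in general. Known polynomial-time methods come within a factor $1+\epsilon$ of the optimal value by using a dimension that grows as $\epsilon\to0$. This paper determines how many dimensions are needed to lose nothing at all. We associate a growth index $\alpha\in[0,1]$ with every monotone subquadratic loss, and we propose a deterministic partial whitening method. When $\alpha>0$, it finds in polynomial time, for arbitrary data, a subspace of dimension $\lceil k/\alpha\rceil$ that is at least as good as the best one of dimension $k$. Thus $2k$ dimensions suffice for the sum of distances and for the Huber loss, and $\lceil 2k/p\rceil$ suffice for the $\ell_p$ loss with any $0<p\le2$. Under the Small-Set Expansion Hypothesis, the factor $1/\alpha$ is optimal for every loss in the class. We also give an explicit approximation ratio for every output dimension larger than $k$.

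## 1 Introduction

Principal component analysis (PCA) fits a subspace to data by minimizing the sum of squared distances, so a few outliers can determine its output. A standard remedy is to charge less for large distances. Given nonzero points $a_1,\dots,a_m\in\mathbb R^n$ and a loss $\phi$, *robust subspace approximation* is the problem

$$
\mathrm{OPT}_k:=\min_{P\in\mathcal P_k}\ F(P)\equiv\sum_{i=1}^m\phi\big(\|(I-P)a_i\|^2\big),\tag{1.1}
$$

where $\mathcal P_k$ is the set of orthogonal projectors of rank at most $k$. Note that $\phi$ acts on the *squared* distance.

We call $\phi:[0,\infty)\to[0,\infty)$ a *robust loss* if it is continuous, vanishes exactly at $0$, and

$$
\phi(t)\ \text{is nondecreasing},\qquad w(t):=\phi(t)/t\ \text{is nonincreasing}.\tag{1.2}
$$

The choice $\phi(t)=\sqrt t$ gives the sum of distances, also called $R_1$-PCA (Ding et al., 2006). The choice $\phi(t)=t^{p/2}$ with $0<p\le2$ gives $\ell_p$ subspace approximation. The range $p\le1$ is of particular interest for recovery in the presence of outliers (Lerman and Zhang, 2014). The Huber, Cauchy and Tukey losses also satisfy (1.2).

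Clarkson and Woodruff (2015) proved that (1.1) is NP-hard for the $\ell_p$ loss with $1\le p<2$. It is therefore common to allow an output of dimension $r>k$ and to compare its cost with $\mathrm{OPT}_k$. In the guarantees known to us, reviewed in Section 2, a cost of $(1+\epsilon)\mathrm{OPT}_k$ requires $r$ to grow with $1/\epsilon$. They leave open whether any dimension depending only on $k$ and $\phi$ lets a polynomial-time algorithm attain $\mathrm{OPT}_k$ itself, and how large that dimension must be.

We answer this question in terms of a single number. Let $T\in(0,\infty]$ be an upper bound on all $\|a_i\|^2$, where $T=\infty$ means that the data are unrestricted. The *growth index* of the loss is

$$
\alpha:=\max\{\beta\ge0:\ \phi(t)/t^\beta\ \text{is nondecreasing for}\ 0<t\le T\}\in[0,1].\tag{1.3}
$$

For differentiable $\phi$, it equals $\inf_{0<t\le T}t\phi'(t)/\phi(t)$. For the $\ell_p$ loss, $\alpha=p/2$.

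**Our contributions** are as follows.

(i) We propose a partial whitening method (PWM) for (1.1). When $\alpha>0$, it finds in polynomial time a subspace of dimension $\lceil k/\alpha\rceil$ with cost at most $\mathrm{OPT}_k$. No model for the data and no convexity of the loss are assumed.

(ii) We bound the approximation ratio of PWM for every $r>k$. Up to any prescribed accuracy, the ratio never exceeds $r/(r-k)$, even for bounded losses.

(iii) We show that the subproblem of PWM can be solved by a sequence of weighted PCA steps, and we prove a global iteration complexity bound.

(iv) Under the Small-Set Expansion Hypothesis, we prove for every robust loss that $1/\alpha$ cannot be replaced by a smaller constant.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and $\|\cdot\|$ is the Euclidean or operator norm. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\dots\ge\mu_n(M)$. For $Y,Z\succ0$, the Thompson distance $d(Y,Z)=\|\log(Y^{-1/2}ZY^{-1/2})\|$ is the least $\gamma$ such that $e^{-\gamma}Y\preceq Z\preceq e^\gamma Y$. Running times count real arithmetic operations, evaluations of $\phi$ and of elementary functions, and symmetric eigendecompositions.

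## 2 A Partial Whitening Method for Robust Subspace Approximation

Most worst-case results for (1.1) are based on sampling or sketching. For $p\ge1$, Deshpande and Varadarajan (2007) found a subspace of dimension $\mathrm{poly}(k/\epsilon)$ that contains a $(1+\epsilon)$-approximate solution. Faster algorithms and stronger forms of dimension reduction were given by Feldman et al. (2010), Clarkson and Woodruff (2015) and Feng et al. (2021). Clarkson and Woodruff also treat M-estimators whose growth in the distance is between linear and quadratic. Bhaskara and Kumar (2018) and Deshpande and Pratap (2021) give bicriteria algorithms that may discard outliers. Nearly optimal strong coresets are now known for the $\ell_p$ loss (Lin et al., 2026), but the reduced instance must still be solved. For $p\ge2$, the objective is convex in $P$, and Deshpande et al. (2011) use this to obtain an $O(\sqrt p)$-approximation to the $\ell_p$ norm of the distances. This convexity fails for $p<2$.

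A second approach is convex relaxation. For $p=1$, Lerman et al. (2015) solve

$$
\min_X\ \sum_i\|(I-X)a_i\|,\quad\text{s.t.}\quad 0\preceq X\preceq I,\ \ \mathrm{Tr}(X)=k.\tag{2.1}
$$

Since $\mu_{r+1}(X)\le k/(r+1)$, the leading $r$ eigenvectors of a solution have cost at most $\frac{r+1}{r+1-k}\mathrm{OPT}_k$. This factor exceeds $1$ for every $r$. For $p<1$, the analogous relaxation is not convex.

A third approach is iteratively reweighted PCA (Lerman and Maunu, 2018), whose global guarantees require conditions on the data (Lerman et al., 2025). Extra dimensions do not make local minimization of $F$ reliable. For example, let $0<p<2$ and take the points $\xi e_1,\dots,\xi e_r,e_{r+1}$ in $\mathbb R^{r+1}$, with $\xi>0$. A hyperplane with unit normal $v$ has cost at least $\xi^ps^p+1-s^2$, where $s=(1-v_{r+1}^2)^{1/2}$. Hence $v=e_{r+1}$ is a strict local minimizer of cost $1$, while $\mathrm{OPT}_1\le r\xi^p$ can be arbitrarily small.

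Our method also uses weighted PCA, but it computes the weights from a contraction of the data instead of from the residuals of a subspace. For $Y\succ0$ and $\lambda>0$, define

$$
M(Y):=\sum_{i=1}^m w(a_i^\top Ya_i)\,a_ia_i^\top,\qquad
\mathcal C_\lambda(M):=\lambda\,[\max(\lambda I,M)]^{-1},\tag{2.2}
$$

where the maximum is applied to the eigenvalues of $M$. The map $\mathcal C_\lambda(M)^{1/2}$ whitens the directions in which $M$ exceeds $\lambda$ and fixes the other directions.

**Definition 2.1.** A matrix $Y\succ0$ is *$\gamma$-balanced at rank $r$* if $\lambda:=\mu_r(M(Y))>0$ and $d\big(Y,\mathcal C_\lambda(M(Y))\big)\le\gamma$.

At an exactly balanced matrix, the weighted covariance of the contracted data has $r$ equal leading eigenvalues $\lambda$. We will show that no $k$-dimensional subspace reduces the total loss of the contracted data by more than $k\lambda$, whereas the leading $r$-dimensional eigenspace reduces it by at least $\alpha r\lambda$. The contraction can only help the former subspace, and it does not change distances to the latter. This is why $\alpha r\ge k$ suffices.

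Without the maximum in (2.2), the fixed-point equation $Y=\lambda M(Y)^{-1}$ defines an M-estimator of scatter (Maronna, 1976; Tyler, 1987). For the $\ell_p$ loss it gives the Lewis weights (see Cohen and Peng, 2015). Hardt and Moitra (2013) used the related radial isotropic position to certify that no subspace contains too many data points. Scatter estimators with a spiked spectrum appear in Sun et al. (2016) and Yu et al. (2024). What is new here is the guarantee obtained by placing the threshold at the $r$-th eigenvalue, together with a globally convergent way to compute such a point.

To set up the algorithm, let $\lambda_0:=\mu_r(M(I))$. If $\lambda_0=0$, the data span fewer than $r$ dimensions and their span has cost zero. We therefore assume $\lambda_0>0$. Choose $\tau\in(0,1/e]$ such that

$$
\sum_i\phi(\tau\|a_i\|^2)\le\lambda_0,\qquad\text{and put}\quad L:=\log(1/\tau)\ge1.\tag{2.3}
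$$

Write $\kappa:=\mathrm{Tr}(M(I))/\lambda_0$. If $\alpha>0$, one can take $L=\max\{1,\alpha^{-1}\log\kappa\}$. If $\phi(t)\le ct$ for all $t$, one can take $\tau=\min\{1/e,\ \lambda_0/(c\sum_i\|a_i\|^2)\}$.

In both cases, for a fixed loss and rational data, $L$ is polynomial in the input length. Indeed, $w(t)$ is within a factor $\max\{t,1/t\}$ of $\phi(1)$, and the nonzero eigenvalues of the rational matrix $\sum_ia_ia_i^\top$ are at least $2^{-\mathrm{poly}}$.

The method uses the matrix geometric mean $Y\#Z:=Y^{1/2}(Y^{-1/2}ZY^{-1/2})^{1/2}Y^{1/2}$. It also uses a routine $\mathrm{Solve}(\lambda,g)$, described in Section 3, which approximately solves $Y=\mathcal C_\lambda(M(Y))$ for a fixed $\lambda$.

> **Algorithm 1: PWM for (1.1).**
>
> Input: the data, a rank $r$, an accuracy $\epsilon\in(0,1]$, and $\tau$ satisfying (2.3). Set $\gamma=\epsilon/6$, $g=\gamma^2/6$ and $h=g/(nL)$.
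>
> 1. Set $(\lambda^-,Y^-)=(\lambda_0,\mathrm{Solve}(\lambda_0,g))$ and $(\lambda^+,Y^+)=(\mathrm{Tr}(M(I)),I)$.
> 2. While $\lambda^+>e^h\lambda^-$, compute $\lambda=\sqrt{\lambda^-\lambda^+}$ and $Y=\mathrm{Solve}(\lambda,g)$. If $\mu_r(M(Y))\ge\lambda$, replace $(\lambda^-,Y^-)$ by $(\lambda,Y)$. Otherwise replace $(\lambda^+,Y^+)$ by $(\lambda,Y)$.
> 3. Repeat $\lceil\log_2(L/\gamma)\rceil$ times: compute $Y=Y^-\#Y^+$. If $\mu_r(M(Y))\ge\lambda^+$, replace $Y^-$ by $Y$. Otherwise replace $Y^+$ by $Y$.
> 4. Return the projector $P$ onto $r$ leading eigenvectors of $M(Y^+)$.

For $\theta\in(0,1)$, define

$$
R(\theta):=\sup_{0<t\le T,\ 0\le x\le1}\ \frac{\phi((1-x)t)}{(1-\theta x)\,\phi(t)}\ \le\ \frac1{1-\theta}.\tag{2.4}
$$

The next theorem is our main result. It is proved in Appendix B.2.

**Theorem 2.2.** *Let $\phi$ be a robust loss and let $1\le k<r\le n$. The projector $P\in\mathcal P_r$ returned by Algorithm 1 has the following properties.*

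*(a) $F(P)\le e^\epsilon R(k/r)\,\mathrm{OPT}_k$.*

*(b) If $\alpha r\ge k$ and $\epsilon\le k(r-k)/(2n^2)$, then $F(P)\le\mathrm{OPT}_k$.*

*The algorithm takes $O\big(nL^2\epsilon^{-2}\log(2nL/\epsilon)\big)$ steps in total. Each step uses $m$ evaluations of $\phi$, $O(mn^2+n^3)$ arithmetic operations and $O(1)$ eigendecompositions.*

For $0<\alpha<1$, part (b) applies with $r=\lceil k/\alpha\rceil$. If this number exceeds $n$, the whole space can be returned. For $\alpha=1$, the loss is linear on $[0,T]$ and ordinary PCA solves (1.1).

## 3 A Reweighted PCA Algorithm for the Subproblem

Fix $\lambda\ge\lambda_0$ and let $\psi(t):=\int_1^t\phi(s)\,ds/s$. The subproblem of PWM is

$$
\min_{Y\in\mathcal Y}\ G_\lambda(Y)\equiv\frac1\lambda\sum_i\psi(a_i^\top Ya_i)-\log\det Y,\qquad
\mathcal Y:=\{Y:\tau I\preceq Y\preceq I\}.\tag{3.1}
$$

We write $\mathrm{gap}_\lambda(Y):=G_\lambda(Y)-\min_{\mathcal Y}G_\lambda$. The algorithm never needs to evaluate $\psi$.

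The function $G_\lambda$ need not be convex. Like other objectives for scatter estimation (Wiesel, 2012), it is convex along geodesics of the manifold of positive definite matrices. Moreover, $\psi'=w$ is nonincreasing, so linearizing the first term gives a convex upper bound. We minimize this bound in closed form, following the usual majorization–minimization approach for such estimators (Sun et al., 2016):

$$
Y_0=\tau I,\qquad Y_{j+1}=\mathcal C_\lambda(M(Y_j)).\tag{3.2}
$$

The routine $\mathrm{Solve}(\lambda,g)$ returns $Y_J$ with $J=\lceil16nL^2/g\rceil$. The following result is proved in Appendix B.1.

**Theorem 3.1.** *Let $\lambda\ge\lambda_0$. The iterates (3.2) belong to $\mathcal Y$ and satisfy $\mathrm{gap}_\lambda(Y_j)\le16nL^2/j$ for all $j\ge1$. Moreover, if $0<\gamma\le1$ and $Y\in\mathcal Y$ has $\mathrm{gap}_\lambda(Y)\le\gamma^2/3$, then $d\big(Y,\mathcal C_\lambda(M(Y))\big)\le\gamma$.*

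## 4 A Matching Lower Bound

Consider a regular graph with vertex set $V$. For $S\subseteq V$, let $\Phi(S)$ be the probability that a random neighbor of a uniformly random vertex of $S$ lies outside $S$.

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer, 2010). For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following two cases for a regular graph.

- YES: some $S$ with $|S|=\delta|V|$ has $\Phi(S)\le\eta$.
- NO: every $S$ with $|S|=\delta|V|$ has $\Phi(S)\ge1-\eta$.

Hardt and Moitra (2013) used this hypothesis to prove hardness of finding a subspace that contains many data points exactly. Their points correspond to edges. We must also control subspaces that pass near many points, so we use randomly signed walks instead. The proof is in Appendix B.3.

**Theorem 4.1.** *Assume the Small-Set Expansion Hypothesis. Fix a robust loss $\phi$, a bound $T\in(0,\infty]$, and a constant $C\ge1$ with $\alpha C<1$. There is $\epsilon_0>0$ for which the following is NP-hard: given rational points with $\|a_i\|^2\le T$, an integer $k$ and a number $B>0$, distinguish*

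$$
\mathrm{OPT}_k\le B\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor Ck\rfloor}\ge(1+\epsilon_0)B.
$$

In particular, under the hypothesis it is NP-hard to find a subspace of dimension at most $Ck$ with cost at most $\mathrm{OPT}_k$. When $\alpha=0$, this holds for every constant $C$.

## 5 Thresholds for Common Losses

Theorems 2.2 and 4.1 identify $1/\alpha$ as the threshold for the ratio $r/k$. Table 1 lists its values, computed as the supremum of $\phi(t)/(t\phi'(t))$. All the listed losses are concave and nondecreasing, so they satisfy (1.2).

| Loss | $\phi(t)$ | $1/\alpha$ for $1<T<\infty$ | $1/\alpha$ for $T=\infty$ |
|---|---|---|---|
| $\ell_p$, $0<p\le2$ | $t^{p/2}$ | $2/p$ | $2/p$ |
| Huber | $t$ if $t\le1$, else $2\sqrt t-1$ | $2-T^{-1/2}$ | $2$ |
| Pseudo-Huber | $\sqrt{1+t}-1$ | $2\sqrt{1+T}/(1+\sqrt{1+T})$ | $2$ |
| Cauchy | $\log(1+t)$ | $(1+1/T)\log(1+T)$ | $\infty$ |
| Geman–McClure | $t/(1+t)$ | $1+T$ | $\infty$ |
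| Welsch | $1-e^{-t}$ | $(e^T-1)/T$ | $\infty$ |
| Tukey | $1-(1-t)_+^3$ | $\infty$ | $\infty$ |

*Table 1: The dimension overhead needed to match $\mathrm{OPT}_k$ in polynomial time.*

Theorem 2.2(a) also applies below the threshold. For $0<\alpha<\theta$, we use $\phi((1-x)t)\le(1-x)^\alpha\phi(t)$ in (2.4). The resulting bound is largest at $x=(\theta-\alpha)/(\theta(1-\alpha))$, which gives

$$
R(\theta)\le\Big(\frac\alpha\theta\Big)^\alpha\Big(\frac{1-\alpha}{1-\theta}\Big)^{1-\alpha}.
$$

For the sum of distances and $k<r\le2k$, this ratio is $r/(2\sqrt{k(r-k)})$. At $r=1.5k$ it is below $1.061$, while the bound from truncating (2.1) tends to $3$ for large $k$. For every loss in the table, including those with an infinite threshold, $k+\lceil k/\epsilon\rceil$ dimensions give the ratio $1+O(\epsilon)$ in polynomial time.

## 6 Conclusion

We showed that partial whitening matches the optimal $k$-dimensional robust fit with $\lceil k/\alpha\rceil$ dimensions, for arbitrary data and every robust loss of positive growth index $\alpha$. The algorithmic guarantee is unconditional. The optimality of the factor $1/\alpha$ is conditional on the Small-Set Expansion Hypothesis. We do not claim that the ratio $R(k/r)$ is optimal below the threshold, or that the iteration bound is tight.

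## Appendix A. Preliminaries

**Lemma A.1.** *Let $t,t'>0$, $x\in[0,1]$ and $Y,Z\succ0$.*

*(a) $\phi((1-x)t)\ge(1-x)\phi(t)$, and $|\log w(t)-\log w(t')|\le|\log t-\log t'|$.*

*(b) If $Y\preceq Z$, then $M(Y)\succeq M(Z)$. If $d(Y,Z)\le\gamma$, then $e^{-\gamma}M(Y)\preceq M(Z)\preceq e^\gamma M(Y)$.*

*(c) $\phi(t)\log(t'/t)\le\psi(t')-\psi(t)\le w(t)(t'-t)$.*

*Proof.* Part (a) holds because $w(t)$ is nonincreasing and $tw(t)$ is nondecreasing. Part (b) follows by applying these facts to each weight in (2.2). For (c), write $\psi(t')-\psi(t)=\int_t^{t'}\phi(s)\,ds/s=\int_t^{t'}w(s)\,ds$ and use the monotonicity of $\phi$ and $w$. ∎

The next lemma records the geodesic convexity that we need.

**Lemma A.2.** *Let $Y\succ0$ and $N=Y^{1/2}M(Y)Y^{1/2}$. For every symmetric $H$,*

$$
G_\lambda(Y^{1/2}e^HY^{1/2})\ge G_\lambda(Y)+\langle N/\lambda-I,H\rangle.\tag{A.1}
$$

*If $Y^-,Y^+\in\mathcal Y$ and $Y=Y^-\#Y^+$, then $Y\in\mathcal Y$ and*

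$$
d(Y,Y^\pm)=\tfrac12d(Y^-,Y^+),\qquad G_\lambda(Y)\le\tfrac12\big(G_\lambda(Y^-)+G_\lambda(Y^+)\big).
$$

*Proof.* Let $t_i=a_i^\top Ya_i$ and $u_i=Y^{1/2}a_i/\sqrt{t_i}$. Then $\|u_i\|=1$ and $N=\sum_i\phi(t_i)u_iu_i^\top$. Lemma A.1(c) and Jensen's inequality in an eigenbasis of $H$ give

$$
\psi(t_i\,u_i^\top e^Hu_i)-\psi(t_i)\ge\phi(t_i)\log(u_i^\top e^Hu_i)\ge\phi(t_i)\,u_i^\top Hu_i.
$$

Summing over $i$ and using $\log\det e^H=\mathrm{Tr}(H)$ proves (A.1).

For the second claim, write $Y^+=(Y^-)^{1/2}e^K(Y^-)^{1/2}$ and put $A=(Y^-)^{1/2}e^{K/4}$. Then $Y=AA^\top$ and $Y^\pm=Ae^{\pm K/2}A^\top$. Take the polar decomposition $A=Y^{1/2}O$ and set $H=OKO^\top/2$. This gives $Y^\pm=Y^{1/2}e^{\pm H}Y^{1/2}$, which proves the identity for the distances. Adding (A.1) for $H$ and $-H$ proves the inequality for $G_\lambda$. Finally, $\frac12(e^H+e^{-H})\succeq I$ implies

$$
Y\preceq\tfrac12(Y^-+Y^+)\preceq I,\qquad Y^{-1}\preceq\tfrac12\big((Y^-)^{-1}+(Y^+)^{-1}\big)\preceq\tau^{-1}I.
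$$

Hence $Y\in\mathcal Y$. ∎

## Appendix B. Proofs

### B.1 Analysis of the Subproblem Solver

Fix $\lambda\ge\lambda_0$ and $Y\in\mathcal Y$. Put $M=M(Y)$ and $\hat Y=\mathcal C_\lambda(M)$, and define

$$
\Lambda(Z):=\langle M,Z\rangle/\lambda-\log\det Z,\qquad D:=\Lambda(Y)-\Lambda(\hat Y).
$$

We first show that $\hat Y$ minimizes the model $\Lambda$ and decreases $G_\lambda$.

**Lemma B.1.** *We have $\hat Y\in\mathcal Y$ and $G_\lambda(\hat Y)\le G_\lambda(Y)-D$. If $0\prec Z\preceq I$ and $\nu_1,\dots,\nu_n$ are the eigenvalues of $\hat Y^{-1}Z$, then*

$$
\Lambda(Z)-\Lambda(\hat Y)\ge\sum_l(\nu_l-1-\log\nu_l)\ge0.\tag{B.1}
$$

*Proof.* By Lemma A.1(b) and (2.3),

$$
\|M\|\le\mathrm{Tr}(M(\tau I))=\tau^{-1}\sum_i\phi(\tau\|a_i\|^2)\le\lambda/\tau.
$$

Therefore $\tau I\preceq\hat Y\preceq I$. The upper bound in Lemma A.1(c) gives $G_\lambda(Z)-G_\lambda(Y)\le\Lambda(Z)-\Lambda(Y)$ for all $Z\succ0$. Taking $Z=\hat Y$ proves the decrease.

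Let $E=\hat Y^{-1}-M/\lambda$. This is the positive part of $I-M/\lambda$, so $E\succeq0$ and $E\hat Y=E$. Substituting $M/\lambda=\hat Y^{-1}-E$ yields

$$
\Lambda(Z)-\Lambda(\hat Y)=\sum_l(\nu_l-1-\log\nu_l)+\langle E,I-Z\rangle.
$$

The last term is nonnegative, which proves (B.1). ∎

Next we compare the decrease with the optimality gap.

**Lemma B.2.** *If $\Delta:=\mathrm{gap}_\lambda(Y)\le nL$, then $D\ge\Delta^2/(16nL^2)$.*

*Proof.* Write a minimizer of (3.1) as $Y^*=Y^{1/2}e^HY^{1/2}$, and let $N=Y^{1/2}MY^{1/2}$. Both $Y$ and $Y^*$ lie in $\mathcal Y$, so $\|H\|\le L$. By (A.1), $\langle I-N/\lambda,H\rangle\ge\Delta$.

Set $s=\Delta/(4nL^2)\le1/(4L)$ and $Z=Y^{1/2}e^{sH}Y^{1/2}$. Since $e^{sH}\preceq(1-s)I+se^H$, we have $Z\preceq(1-s)Y+sY^*\preceq I$. By (B.1) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$,

$$
D\ge\Lambda(Y)-\Lambda(Z)=s\,\mathrm{Tr}(H)-\frac{\langle N,e^{sH}-I\rangle}{\lambda}\ge s\Delta-s^2L^2\,\frac{\mathrm{Tr}(N)}{\lambda}.
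$$

Applying (B.1) to $Y/2$ gives $D\ge\mathrm{Tr}(N)/(2\lambda)-n\log2$, so $\mathrm{Tr}(N)/\lambda\le2D+2n$. Since $D\ge0$ and $2s^2L^2\le1$, we conclude that

$$
2D\ge s\Delta-2ns^2L^2=\frac{\Delta^2}{8nL^2}.\qquad∎
$$

**Proof of Theorem 3.1.** By Lemma B.1, the iterates stay in $\mathcal Y$ and $\Delta_j:=\mathrm{gap}_\lambda(Y_j)$ is nonincreasing. A minimizer of (3.1) has the form $\tau e^H$ with $0\preceq H\preceq LI$. Hence (A.1) at $Y_0=\tau I$ gives $\Delta_0\le\mathrm{Tr}(H)\le nL$.

Lemmas B.1 and B.2 now give $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(16nL^2)$. As long as the gaps are positive, this implies $1/\Delta_{j+1}\ge1/\Delta_j+1/(16nL^2)$. The stated rate follows.

Now suppose $\mathrm{gap}_\lambda(Y)\le\gamma^2/3$. Then $D\le\gamma^2/3$ by Lemma B.1. By (B.1) with $Z=Y$, every eigenvalue $e^u$ of $\hat Y^{-1}Y$ satisfies $e^u-1-u\le\gamma^2/3$. The left-hand side increases strictly as $u$ moves away from $0$. At $u=\pm\gamma$ it is at least $\gamma^2/2-\gamma^3/6\ge\gamma^2/3$. Thus $|u|\le\gamma$, that is, $d(Y,\hat Y)\le\gamma$. ∎

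### B.2 Analysis of PWM (Algorithm 1)

The key lemma compares a balanced matrix with every $k$-dimensional subspace.

**Lemma B.3.** *Let $Y$ be $\gamma$-balanced at rank $r$, and let $P$ project onto $r$ leading eigenvectors of $M=M(Y)$. Let $1\le k<r$ and $\theta=k/r$. Then*

$$
F(P)\le e^{2\gamma}R(\theta)\,\mathrm{OPT}_k.
$$

*If $\theta\le\alpha$, then also*

$$
F(P)\le e^{2\gamma}\Big(1-\frac{k(r-k)}{2n^2}\Big)\mathrm{OPT}_k.
$$

*Proof.* Put $\lambda=\mu_r(M)$ and $\bar Y=\mathcal C_\lambda(M)\preceq I$. Define

$$
t_i=a_i^\top\bar Ya_i,\qquad u_i=\frac{\bar Y^{1/2}a_i}{\sqrt{t_i}},\qquad c_i=w(a_i^\top Ya_i)\,t_i,\qquad x_i=u_i^\top Pu_i.
$$

Then $0<t_i\le T$, $\|u_i\|=1$ and $0\le x_i\le1$. Since $d(Y,\bar Y)\le\gamma$, Lemma A.1(a) gives

$$
e^{-\gamma}c_i\le\phi(t_i)\le e^\gamma c_i.\tag{B.2}
$$

The matrix $N:=\sum_ic_iu_iu_i^\top=\bar Y^{1/2}M\bar Y^{1/2}$ is obtained from $M$ by replacing each eigenvalue $\mu$ with $\min\{\mu,\lambda\}$. Therefore

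$$
N\preceq\lambda I,\qquad\sum_ic_ix_i=\langle N,P\rangle=r\lambda.\tag{B.3}
$$

*A lower bound on $\mathrm{OPT}_k$.* Let $P^*\in\mathcal P_k$ have range $V^*$, and let $\tilde P\in\mathcal P_k$ project onto $\bar Y^{1/2}V^*$. Because $\bar Y^{1/2}$ is a contraction,

$$
\|(I-P^*)a_i\|^2\ge\min_{v\in V^*}\|\bar Y^{1/2}(a_i-v)\|^2=t_i(1-u_i^\top\tilde Pu_i).
$$

By (B.3), $\langle N,\tilde P\rangle\le k\lambda$. The monotonicity of $\phi$, Lemma A.1(a) and (B.2) then give

$$
F(P^*)\ge e^{-\gamma}\sum_ic_i(1-u_i^\top\tilde Pu_i)\ge e^{-\gamma}\big(\mathrm{Tr}(N)-k\lambda\big)=e^{-\gamma}\sum_ic_i(1-\theta x_i).\tag{B.4}
$$

*An upper bound on $F(P)$.* The matrix $\bar Y$ commutes with $P$ and is the identity on the kernel of $P$. Hence $\|(I-P)a_i\|^2=\|(I-P)\bar Y^{1/2}a_i\|^2=t_i(1-x_i)$. By (2.4) and (B.2),

$$
F(P)=\sum_i\phi((1-x_i)t_i)\le e^\gamma R(\theta)\sum_ic_i(1-\theta x_i).
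$$

Together with (B.4), this proves the first claim.

Now let $\theta\le\alpha$, so that $\phi((1-x_i)t_i)\le(1-x_i)^\theta\phi(t_i)$. The average of the $x_i$ with weights $c_i$ is $\bar x=r\lambda/\mathrm{Tr}(N)$, and $r/n\le\bar x\le1$ by (B.3). Jensen's inequality gives

$$
F(P)\le e^\gamma\,\mathrm{Tr}(N)\,(1-\bar x)^\theta.
$$

All nonconstant terms of the binomial series of $(1-x)^\theta$ are negative. Therefore

$$
(1-\bar x)^\theta\le1-\theta\bar x-\tfrac12\theta(1-\theta)\bar x^2\le(1-\theta\bar x)\Big(1-\frac{k(r-k)}{2n^2}\Big).
$$

The right-hand side of (B.4) equals $e^{-\gamma}\,\mathrm{Tr}(N)(1-\theta\bar x)$, so the second claim follows. ∎

It remains to show that the two bisections produce a balanced matrix.

**Lemma B.4.** *The final matrix $Y^+$ in Algorithm 1 is $3\gamma$-balanced at rank $r$.*

*Proof.* We claim that throughout the algorithm $Y^\pm\in\mathcal Y$ and

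$$
\mu_r(M(Y^-))\ge\lambda^-,\qquad\mu_r(M(Y^+))\le\lambda^+.\tag{B.5}
$$

After Step 1, the first inequality follows from $M(Y^-)\succeq M(I)$, and the second from $\mu_r(M(I))\le\mathrm{Tr}(M(I))$. Steps 2 and 3 preserve both by construction. Membership in $\mathcal Y$ follows from Theorem 3.1 and Lemma A.2.

During Steps 1 and 2 we also have $\mathrm{gap}_{\lambda^\pm}(Y^\pm)\le g$. For outputs of $\mathrm{Solve}$, this is Theorem 3.1. For the initial pair $(\lambda^+,I)$, the gap is zero. Indeed, every element of $\mathcal Y$ is $e^H$ with $H\preceq0$, and $M(I)/\lambda^+-I\preceq0$, so the inner product in (A.1) is nonnegative.

At the end of Step 2, $\lambda^-\le\lambda^+\le e^h\lambda^-$. On $\mathcal Y$, the function

$$
\lambda^+G_{\lambda^+}(Y)-\lambda^-G_{\lambda^-}(Y)=-(\lambda^+-\lambda^-)\log\det Y
$$

takes values in $[0,(\lambda^+-\lambda^-)nL]$. Hence

$$
\mathrm{gap}_{\lambda^+}(Y^-)\le g+(1-e^{-h})nL\le2g.
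$$

By Lemma A.2, Step 3 maintains $\mathrm{gap}_{\lambda^+}(Y^\pm)\le2g=\gamma^2/3$, and each repetition halves $d(Y^-,Y^+)$. This distance starts at no more than $L$, so it ends at no more than $\gamma$.

Let $M=M(Y^+)$ for the final $Y^+$. Theorem 3.1 gives $d(Y^+,\mathcal C_{\lambda^+}(M))\le\gamma$. By Lemma A.1(b), (B.5) and $h\le\gamma$,

$$
e^{-2\gamma}\lambda^+\le e^{-\gamma}\lambda^-\le\mu_r(M)\le\lambda^+.
$$

Thus $d\big(\mathcal C_{\lambda^+}(M),\mathcal C_{\mu_r(M)}(M)\big)\le2\gamma$. The triangle inequality completes the proof. ∎

**Proof of Theorem 2.2.** By Lemma B.4, we may apply Lemma B.3 with $3\gamma=\epsilon/2$ in place of $\gamma$. This gives (a). It also gives (b), because $e^\epsilon(1-z)\le1$ whenever $\epsilon\le z\le1$.

For the step count, (2.3) and Lemma A.1(a) imply $\lambda_0\ge\tau\,\mathrm{Tr}(M(I))$. So initially $\log(\lambda^+/\lambda^-)\le L$, and there are $O(\log(L/h))=O(\log(2nL/\epsilon))$ calls to $\mathrm{Solve}$. Each call takes $O(nL^2/\epsilon^2)$ iterations. Step 3 takes $O(\log(2L/\epsilon))$ further steps. ∎

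### B.3 Analysis of the Reduction

Let $W$ be the random-walk matrix of the input graph. It is symmetric and doubly stochastic. For functions on $V$, write $\langle f,f'\rangle_V=\mathbb E_{v\in V}f(v)f'(v)$. Put $s=\delta|V|$. We may assume $s\ge2$, since otherwise the graph has constant size.

**Lemma B.5.** *Suppose the graph is a NO instance, and let $b\ge1$ be an integer. If $f,f':V\to[0,1]$ have means at most $b\delta$, then $\langle f,W^jf'\rangle_V\le9b^2\eta\delta$ for every $j\ge1$.*

*Proof.* The function $W^{j-1}f'$ satisfies the same hypotheses as $f'$, so we may take $j=1$. Each of the two functions is a convex combination of indicators of sets of size at most $bs$. By bilinearity, it suffices to treat two such indicators.

Since $3\lfloor s/2\rfloor\ge s$, each set splits into at most $3b$ parts of size at most $\lfloor s/2\rfloor$. Any two parts $S_1,S_2$ lie in a common set $S$ of size $s$, and

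$$
\langle1_{S_1},W1_{S_2}\rangle_V\le\langle1_S,W1_S\rangle_V=\delta(1-\Phi(S))\le\eta\delta.
$$

Summing over at most $9b^2$ pairs proves the lemma. ∎

**Proof of Theorem 4.1.**

*Choice of constants.* Fix $\beta\in(\alpha,1/C)$ and let $\sigma=1-\beta C>0$. By (1.2), the function $u\mapsto\log\phi(e^u)$ is Lipschitz, and hence absolutely continuous. By (1.3), $\phi(t)/t^\beta$ is not nondecreasing for $0<t\le T$. There is therefore a point $t\in(0,T)$ at which $\phi$ is differentiable and $t\phi'(t)<\beta\phi(t)$. Define

$$
q(x):=1-\frac{\phi((1-x)t)}{\phi(t)},\qquad x\in[0,1].
$$

Then $0\le q\le1$, $q(0)=0$, $q(1)=1$ and $q'(0)<\beta$. So there is a constant $K\ge1$ such that

$$
q(x)\le\beta x+Kx^2\quad\text{for all }x\in[0,1].\tag{B.6}
$$

Choose an integer $\ell\ge12KC/\sigma$ and put $b=\lceil C\ell\rceil$. Choose $\eta>0$ so small that $\ell\eta\le\sigma/4$ and $27Kb^2\eta\le\sigma/4$. Let $\delta$ be supplied by the hypothesis for this $\eta$.

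*The instance.* Index the coordinates by $V\times\{1,\dots,\ell\}$, so that $n=\ell|V|$, and put $k=\ell s=\delta n$. For every walk $(v_1,\dots,v_\ell)$ and every sign vector $z\in\{\pm1\}^\ell$, include the point $\sqrt t\,u$, where

$$
u=\ell^{-1/2}\sum_{j=1}^\ell z_j\,e_{(v_j,j)}.
$$

The number $m$ of points is polynomial, because $\ell$ is constant. Let $\mathbb E$ denote the average over the points. Each $u$ is a unit vector and each $v_j$ is uniform on $V$. Therefore $\mathbb E\,uu^\top=I/n$, and every projector $P$ satisfies

$$
F(P)=m\phi(t)\big(1-\mathbb E\,q(u^\top Pu)\big).\tag{B.7}
$$

*YES case.* Let $P$ project onto the $k$ coordinates in $S\times\{1,\dots,\ell\}$. The walk starts in $S$ with probability $\delta$. Each step goes from $S$ to its complement with probability at most $\eta\delta$. So the whole walk lies in $S$ with probability at least $\delta(1-\ell\eta)$, and in that event $u^\top Pu=1$. Hence

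$$
\mathbb E\,q(u^\top Pu)\ge\delta(1-\sigma/4).\tag{B.8}
$$

*NO case.* Let $P$ be any projector of rank at most $Ck$, and put $x=u^\top Pu$. Then $\mathbb Ex=\mathrm{Tr}(P)/n\le C\delta$.

Define $f_j(v)=P_{(v,j),(v,j)}\in[0,1]$. The means of $f_1,\dots,f_\ell$ sum to $\mathrm{Tr}(P)/|V|\le C\ell\delta$, so each mean is at most $b\delta$. For a fixed walk, abbreviate $P_{(v_j,j),(v_{j'},j')}$ to $P_{jj'}$. Averaging over the signs and using $P_{jj'}^2\le P_{jj}P_{j'j'}$, we obtain

$$
\mathbb E_z\,x^2=\frac1{\ell^2}\Big[\Big(\sum_jP_{jj}\Big)^2+2\sum_{j\ne j'}P_{jj'}^2\Big]\le\frac3{\ell^2}\Big(\sum_jf_j(v_j)\Big)^2.
$$

Now average over the walk. The diagonal terms satisfy $\sum_j\mathbb Ef_j(v_j)^2\le C\ell\delta$. For $j<j'$, Lemma B.5 gives

$$
\mathbb E\,f_j(v_j)f_{j'}(v_{j'})=\langle f_j,W^{j'-j}f_{j'}\rangle_V\le9b^2\eta\delta.
$$

Thus $\mathbb Ex^2\le\delta(3C/\ell+27b^2\eta)$. By (B.6) and the choice of constants,

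$$
\mathbb E\,q(x)\le\delta\big(\beta C+3KC/\ell+27Kb^2\eta\big)\le\delta(1-\sigma/2).\tag{B.9}
$$

*The gap.* Put $B=m\phi(t)(1-\delta+\delta\sigma/4)\le m\phi(t)$. By (B.7)–(B.9), the YES case has $\mathrm{OPT}_k\le B$. The NO case has

$$
\mathrm{OPT}_{\lfloor Ck\rfloor}\ge B+m\phi(t)\,\delta\sigma/4\ge(1+\delta\sigma/4)B.
$$

Finally, we make the instance rational. Replace the constant $\sqrt{t/\ell}$ by a slightly smaller rational number. This multiplies all squared distances by some $\xi\le1$, and by (1.2) it multiplies every cost by a factor in $[\xi,1]$. Also replace the constant $B/m$ by a slightly larger rational number. If both approximations are close enough, the gap remains at least $1+\epsilon_0$ with $\epsilon_0=\delta\sigma/8$. ∎
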